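# Exact selection and clustering of regression coefficients with inner spike and slab priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inner spike and slab priors are used in regression to decide at once which coefficients vanish and which of the others are equal. We study when the posterior gets both decisions exactly right, for normalized generalized gamma priors with fixed hyperparameters. The model has $n$ observations, a nondegenerate sub-Gaussian random design and Gaussian errors of unknown variance. Its $p$ bounded coefficients are assigned to the covariates in random order, which is no restriction if the covariates are exchangeable. When zero and the distinct nonzero values are separated by a fixed gap, we obtain the following results. i) Under the Dirichlet and $\sigma$-stable priors, if $\log p=o(n)$, the posterior needs only $O(\log np)$ more observations than an oracle that knows the values and their multiplicities. ii) Let the design also have bounded spectrum and satisfy an anti-concentration condition, and let the number $s$ of nonzero coefficients diverge with $\limsup s/p<1$. Then these priors attain the sharp threshold $2H/\log s$, where $e^H$ is the number of arrangements of the coefficients. This threshold can be $o(s)$. iii) Above that threshold, the remaining priors of the family succeed if and only if $n\gg p^{2\sigma/(1+\sigma)}\log p$. iv) The outer model with fixed spike weight $\zeta$ selects about $(1-\zeta)p$ variables whenever $s+\log n=o(p)$.

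## 1 Introduction

In a regression with many covariates it is often plausible that many effects are absent and that the others take only a few distinct values. Sampling the coefficients from a discrete random probability measure with an atom at zero expresses both beliefs. Canale et al. (2017, 2021) distinguish two ways of placing that atom. Let $\zeta\in(0,1)$ and let $P^*$ be a diffuse distribution. The *outer* spike and slab model is
$$\tilde Q=\zeta\delta_0+(1-\zeta)Q^*,\tag{1}$$
where $Q^*$ is a discrete random probability measure with base measure $P^*$. The *inner* model is a discrete random probability measure $\tilde P$ with base measure
$$P_0=\zeta\delta_0+(1-\zeta)P^*.\tag{2}$$
Inner models built on the Dirichlet process (DP) were used to select and cluster variables by MacLehose et al. (2007), Dunson et al. (2008) and Barcella et al. (2016).

Canale et al. (2021) derived the partition distribution of the inner model for homogeneous normalized random measures with independent increments (hNRMIs). Their main examples are the $\sigma$-stable and normalized inverse Gaussian (N-IG) processes. They also gave numerical evidence that the inner model, unlike the outer one, is insensitive to $\zeta$. Their analysis concerns directly observed samples. It leaves open whether a regression posterior finds the right zeros and ties, how many observations this takes, and whether the choice of hNRMI matters.

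Selection consistency is known for spike and slab priors with independent slab draws (Narisetty and He, 2014; Castillo et al., 2015), in regimes with more observations than active variables. These priors produce no ties. Among nonparametric priors, Guha and Baladandayuthapani (2016) prove consistency for clustering the columns of the design, and Porwal and Rodriguez (2024) prove selection consistency in fixed dimension. Penalized methods for grouping coefficients are studied by Zhu et al. (2013) and Ke et al. (2015).

Sharp sample size thresholds are available when the values of the coefficients, or their distribution, are known (Scarlett and Cevher, 2017; Reeves et al., 2019; Gamarnik and Zadik, 2022). Jalali et al. (2014) show that a description length criterion can adapt to unknown structure in approximate recovery. Our benchmark, an oracle that knows the parameter up to a permutation, comes from compound decision theory (Robbins, 1951). Recent oracle comparisons for nonparametric Bayes and empirical Bayes procedures concern squared error (Fan et al., 2023; Ignatiadis and Kankanala, 2026).

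We treat exact recovery of the zeros and the ties, for normalized generalized gamma priors, sub-Gaussian random designs, and bounded, separated, randomly placed coefficient values. Our main theorem shows, under a growth condition, that the posterior does as well as the oracle after an additive delay that does not depend on the number of active variables. For fixed gaps and regular designs we then identify the exact threshold. The DP and the $\sigma$-stable process attain it for every $\zeta$, even when it is smaller than the number of active variables. The N-IG process needs, in addition, $n\gg p^{2/3}\log p$. To our knowledge these are the first sharp recovery results for this class of priors. They concern the exact posterior, and we make no claim about the cost of computing it.

Section 2 sets up the model and Section 3 states the main results. Section 4 specializes them to the three best known priors. Section 5 compares the inner model with the outer model and with independent slabs. All proofs are in Section 6.

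## 2 Normalized random measures and spike and slab regression

We observe $\mathcal D_n=\{(x_i,y_i):i\le n\}$, with $x_i\in\mathbb R^p$ and
$$y_i=x_i^\top\beta+\sqrt v\,\varepsilon_i,\qquad \varepsilon_i\overset{\rm iid}{\sim}N(0,1).$$
The errors are independent of the design matrix $X$, whose columns are $X_1,\dots,X_p$. Under the prior $\Pi$, the variance $v$ is independent of $\beta$, and $\beta_j\mid\tilde P\overset{\rm iid}{\sim}\tilde P$ with $\tilde P\sim\text{hNRMI}(\rho;c,P_0)$. This means that $\tilde P$ is the normalization of a completely random measure with Lévy intensity $\rho(t)\,dt\;cP_0(dx)$. We take
$$\rho(t)=\frac{t^{-1-\sigma}e^{-\tau t}}{\Gamma(1-\sigma)},\qquad \sigma\in[0,1),\quad\tau\ge0,\quad(\sigma,\tau)\ne(0,0).$$
This family contains the DP ($\sigma=0$), the $\sigma$-stable hNRMI ($\tau=0$) and the N-IG process ($\sigma=1/2$, $\tau>0$).

The vector $\beta$ can be generated by drawing a *latent partition* of $\{1,\dots,p\}$ and giving each block an independent value from $P_0$. Put $w_j=(1-\sigma)_{j-1}$, a rising factorial, and $\psi(u)=\int(1-e^{-ut})\rho(t)\,dt$. By James et al. (2009), the latent partition equals $\{B_1,\dots,B_r\}$ with probability
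$$\frac{c^r}{\Gamma(p)}\int_0^\infty u^{p-1}e^{-c\psi(u)}\prod_{i=1}^r w_{|B_i|}(u+\tau)^{\sigma-|B_i|}\,du=\int\prod_{i=1}^r\big(z\,w_{|B_i|}\big)\,\nu_p(dz).\tag{3}$$
The second form comes from setting $z=c(u+\tau)^\sigma$. If $\sigma=0$, then $\nu_p=\delta_c/(c)_p$. If $\sigma>0$, then, with $z_0=c\tau^\sigma$,
$$\nu_p(dz)=\frac1{\sigma\Gamma(p)}\big\{1-(z_0/z)^{1/\sigma}\big\}^{p-1}e^{-(z-z_0)/\sigma}\,\frac{dz}z,\qquad z>z_0.\tag{4}$$

The *pattern* $\mathcal S(\beta)=(S_0;\{S_1,\dots,S_k\})$ consists of the zero set $S_0$ and the partition of the other indices into blocks of equal coefficients. Let $\Phi_N(z)$ be the sum of $\prod_B zw_{|B|}$ over all partitions of an $N$-element set, with $\Phi_0=1$. Summing (3) over the latent partitions of $S_0$ gives the prior probability of a pattern:
$$W(\mathcal S)=\int\Phi_{|S_0|}(\zeta z)\prod_{l=1}^k\big\{(1-\zeta)z\,w_{|S_l|}\big\}\,\nu_p(dz).\tag{5}$$
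These are the summands in Theorem 1 of Canale et al. (2021). Given the pattern, the $k$ nonzero values are independent draws from $P^*$.

We now describe the truth $(\beta^0,v_0)$. Fix $b\in\mathbb R^p$ with $p_0\ge0$ zeros and $k\ge0$ distinct nonzero values $\theta^0_1,\dots,\theta^0_k$ of multiplicities $p_1,\dots,p_k$. Set
$$s=p-p_0,\qquad \bar k=k+1,\qquad H=\log\frac{p!}{p_0!\,p_1!\cdots p_k!}.$$
The vector $\beta^0$ is uniform on the $e^H$ rearrangements of $b$, independently of the design and the errors. We write $\mathcal S^0=(S_0;\{S_1,\dots,S_k\})$ for its pattern. If the entries of $x_i$ are exchangeable, the posterior probability of the true pattern has the same law for every arrangement. In that case our statements about it hold for the fixed vector $\beta^0=b$.

Limits are taken as $n\to\infty$. The quantities $\sigma,\tau,c,\zeta,P^*,v_0$, the prior of $v$, and the constants $K,M$ below are fixed. The dimension $p\ge2$, the vector $b$, the gap $\Delta$ and the law of $x_i$ may depend on $n$.

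* **(A1)** The $x_i$ are i.i.d. The matrix $\Sigma=\mathbb E[x_ix_i^\top]$ satisfies $\lambda_{\min}(\Sigma)\ge1/K$ and $\max_j\Sigma_{jj}\le K$. Moreover, $\mathbb E\exp\{(u^\top x_i)^2/(Ku^\top\Sigma u)\}\le2$ for all $u\ne0$.
* **(A2)** $P^*$ has a bounded, positive, locally Lipschitz density $f$, and $v$ has an inverse gamma prior.
* **(A3)** $\|b\|_\infty\le M$, and any two of $0,\theta_1^0,\dots,\theta_k^0$ differ by at least $\Delta\in(0,1]$.

We say that the posterior *recovers the pattern* if $\Pi(\mathcal S(\beta)=\mathcal S^0\mid\mathcal D_n)\to1$ in probability.

## 3 Main results

Consider an oracle that knows $b$, $v_0$ and the law of the covariates. Its success probability with $m$ observations is
$$\alpha_m=\max_{\hat{\mathcal S}}\ \Pr\big(\hat{\mathcal S}(\mathcal D_m)=\mathcal S^0\big).$$
No procedure can do better. The Lévy intensity enters our results through
$$\Lambda_p=\begin{cases}1&\text{if }\sigma\tau=0,\\ p^{\sigma/(1+\sigma)}&\text{if }\sigma\tau>0.\end{cases}$$

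**Theorem 1.** *Assume (A1)–(A3). There is a constant $C_*$, depending only on the fixed quantities, with the following property. If*
$$\bar k^3(\bar k+\Lambda_p)^2\log(np)=o(n)\tag{6}$$
*and*
$$0\le m\le n-C_*\,\frac{\bar k\log(np)+\Lambda_p}{\Delta^2},\tag{7}$$
*then*
$$\alpha_m-o(1)\ \le\ \mathbb E\,\Pi\big(\mathcal S(\beta)=\mathcal S^0\mid\mathcal D_n\big)\ \le\ \alpha_n .$$

The theorem requires neither sparsity nor a formula for $\alpha_m$. It also allows an unbounded largest eigenvalue, as in equicorrelated Gaussian designs.

Let $A$ be the $p\times k$ matrix with columns $1_{S_1},\dots,1_{S_k}$. Let $\Pi^\flat$ be the posterior of $(\beta,v)$ in the model $\beta=A\theta$ under the prior $d\theta\,dv/v$. This is the classical least squares analysis of a statistician who has been given the true pattern.

**Corollary 1.** *Under the conditions of Theorem 1, if $\alpha_m\to1$, the posterior recovers the pattern, and its total variation distance from $\Pi^\flat$ tends to zero in probability.*

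In particular, the number of clusters is estimated consistently. This contrasts with the inconsistency of DP mixtures found by Miller and Harrison (2014). The prior still proposes small spurious clusters. Here, however, the data confine their values to shrinking intervals, which have small slab probability. When $\sigma\tau>0$, the prior proposes so many of them that some may survive.

**Theorem 2.** *Assume (A1)–(A3), $\sigma\tau>0$ and $\lambda_{\max}(\Sigma)\le K$. Let $k$ be bounded and $p\to\infty$. There is $\gamma>0$ such that, with probability tending to one,*
$$\Pi\big(\mathcal S(\beta)=\mathcal S^0\mid\mathcal D_n\big)\le\Big\{1+\gamma\Lambda_p\sqrt{\log(n\wedge p)/n}\Big\}^{-1}.$$
*Consequently, recovery requires $\Lambda_p^2\log p=o(n)$. If $n=o(\Lambda_p^2\log p)$, the posterior probability of the true pattern tends to zero in probability.*

To obtain an explicit threshold we add one condition on the design.

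* **(A4)** $\lambda_{\max}(\Sigma)\le K$, and $\Pr(|x_i^\top h|\le t)\le Kt/\|h\|_2$ for all $t\ge1$ and all $h\neq0$ with $\|h\|_\infty\le2M$.

For a suitable $K$, conditions (A1) and (A4) hold for centred Gaussian rows whose covariance eigenvalues are bounded away from zero and infinity. By the Berry–Esseen inequality, they also hold for rows of independent, standardized, uniformly sub-Gaussian entries, including discrete ones.

**Theorem 3.** *Assume (A1)–(A4), with $\Delta$ fixed, $s\to\infty$ and $\limsup s/p<1$. Fix $\epsilon\in(0,1)$ and put*
$$n^*=\frac{2H}{\log s}.$$

*(i) If $n\le(1-\epsilon)n^*$, then $\alpha_n\to0$.*

*(ii) If $n\ge(1+\epsilon)n^*$ and $\sigma\tau=0$, the posterior recovers the pattern.*

*(iii) If $n\ge(1+\epsilon)n^*$ and $\sigma\tau>0$, the posterior recovers the pattern if and only if $p^{2\sigma/(1+\sigma)}\log p=o(n)$.*

For sparse binary vectors, $n^*$ agrees to first order with the threshold of Reeves et al. (2019). The new point is that a fixed prior attains it without knowing the values, their number, their multiplicities or the error variance.

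## 4 Notable special cases

### 4.1 Dirichlet process and $\sigma$-stable hNRMI

Here $\Lambda_p=1$. Condition (6) becomes $\bar k^5\log(np)=o(n)$, and the delay in (7) is of order $\bar k\log(np)/\Delta^2$. Both priors attain the threshold of Theorem 3 for every $\zeta\in(0,1)$ and $c>0$.

If $s\sim p^a$ with $0<a<1$, then $H=s\log(p/s)+O(s)$, so that
$$n^*\sim\frac{2(1-a)}a\,s .$$
This is smaller than $s$ when $a>2/3$. If $s$ is proportional to $p$, then $n^*$ has order $p/\log p$. The posterior then identifies every zero and every tie from $o(s)$ observations.

### 4.2 Normalized inverse Gaussian process

Here $\Lambda_p=p^{1/3}$. In the setting of Theorem 3, the N-IG prior attains $n^*$ if $s\sim p^a$ with $a>2/3$, or if $s$ is proportional to $p$. If $a\le2/3$, it recovers the pattern if and only if $n\gg p^{2/3}\log p$.

The N-IG and $1/2$-stable processes have the same small jump behaviour. Their sample size requirements can nevertheless differ by a power of $p$. The loss is caused by the exponential tempering of the large jumps.

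## 5 Inner vs outer and independent slab models

The next result supports, in regression, the suggestion of Canale et al. (2021) that the outer model needs a hyperprior on $\zeta$ while the inner model does not.

**Proposition 1.** *Assume (A1)–(A3), with $k$ bounded and $s+\log n=o(p)$. Replace $\tilde P$ by the outer model (1), with $Q^*\sim\mathrm{hNRMI}(\rho;c,P^*)$ and $\zeta$ fixed. Then the posterior distribution of $p^{-1}\#\{j:\beta_j\ne0\}$ concentrates at $1-\zeta$, in probability.*

Thus the outer posterior retains the prior proportion of active variables for every subexponential sample size, although the true proportion tends to zero.

Recovery with fewer observations than active variables is also lost if the ties are removed from the prior.

**Proposition 2.** *Let $X$ have independent $N(0,1)$ entries, and let $\|b\|_\infty\le M$. Give the support any exchangeable prior, the active coefficients independent $N(0,\vartheta)$ priors with $\vartheta>0$ fixed, and $v$ any independent proper prior. If $n\le(1-\epsilon)s$ for a fixed $\epsilon>0$ and $p-s\to\infty$, the posterior probability of the true support tends to zero in probability.*

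## 6 Proofs

The letters $C$ and $\gamma$ denote positive constants that do not depend on $n$ and may change from line to line. We put $\ell=\log(np)$ and $q_j=w_j/j!$, so that $q_j\asymp j^{-1-\sigma}$. Unless we average over $\beta^0$ explicitly, we condition on it, and the bounds are uniform in it.

Let $L(\beta,v)$ be the likelihood ratio against $(\beta^0,v_0)$, and let $L_{1:m}$ be that of the first $m$ observations. Write $\mathcal E(F)=\int_FL\,d\Pi$ and $\mathcal E=\int L\,d\Pi$.

### 6.1 Auxiliary results

When $\sigma>0$, put $z_1=(1+2z_0)\Lambda_p$. The definition of $\Lambda_p$ gives
$$(z_0/z)^{1/\sigma}\le\frac{\Lambda_p}{2p}\le\frac12\qquad\text{for }z\ge z_1.\tag{8}$$

**Lemma 1.** *(a) With prior probability at least $\exp\{-H-C(\bar k\log p+\Lambda_p)\}$, the latent partition consists of the nonempty sets among $S_0,\dots,S_k$. A bound of the same form holds for $W(\mathcal S^0)$.*

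*(b) With probability tending to one, $L\ge\gamma$ on*
$$\mathcal N=\big\{\|\beta-\beta^0\|_\infty\le1/(np),\ |v/v_0-1|\le1/(2n)\big\},$$
*and $\mathcal E\ge W(\mathcal S^0)e^{-C\bar k\ell}$.*

*Proof.* (a) Let $r\le\bar k$ be the number of nonempty sets. Since $q_j\ge\gamma j^{-2}$, the probability in (3) is at least
$$e^{-H}(\gamma p^{-2})^r\,p!\int z^r\nu_p(dz).$$
If $\sigma=0$, then $p!\int z^r\,d\nu_p=c^rp!/(c)_p\ge e^{-C\bar k\log p}$. If $\sigma>0$, restrict the integral to $[z_1,2z_1]$. There $z\ge1$, and (8) gives $\{1-(z_0/z)^{1/\sigma}\}^{p-1}\ge e^{-\Lambda_p}$. Hence $p!\int z^r\,d\nu_p\ge e^{-C\Lambda_p}$. Assigning $S_0$ to the spike and the other blocks to the slab has probability at least $\zeta(1-\zeta)^k$, which gives the bound for $W(\mathcal S^0)$.

(b) By (A1) and Chebyshev's inequality, $\|\varepsilon\|^2\le2n$ and $\sum_i\|x_i\|^2\le2Knp$ with probability tending to one. On this event, $h=\beta-\beta^0$ satisfies $\|Xh\|^2\le2K/n$ throughout $\mathcal N$. Every term of
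$$\log L=-\frac n2\log\frac v{v_0}+\frac{\|\varepsilon\|^2}2\Big(1-\frac{v_0}v\Big)+\frac{\sqrt{v_0}}v\varepsilon^\top Xh-\frac{\|Xh\|^2}{2v}$$
is therefore bounded. Finally, $\Pi(\mathcal N)\ge W(\mathcal S^0)e^{-C\bar k\ell}$ by (A2). ∎

Put $R=2\sqrt{Kv_0}$ and
$$\mathcal U_\delta=\big\{(\beta,v):\|\beta-\beta^0\|_\infty\le\delta,\ \|\beta-\beta^0\|_2\le R\big\}.$$
We use tests and prior mass as in Ghosal et al. (2000). With a random design, the whole complement of $\mathcal U_\delta$ can be tested without any sparsity restriction.

**Lemma 2.** *For $\delta\in(0,1]$ there is a test $\phi$, based on $N$ observations, such that*
$$\mathbb E_{\beta^0,v_0}\phi\le2(p+1)e^{-\gamma N\delta^2},\qquad\sup_{(\beta,v)\notin\mathcal U_\delta}\mathbb E_{\beta,v}(1-\phi)\le2e^{-\gamma N\delta^2}.$$

*Proof.* Put $r_i=y_i-x_i^\top\beta^0$. Reject if
$$\sum_ir_i^2>2Nv_0\qquad\text{or}\qquad\Big\|\frac1N\sum_i\Sigma^{-1}x_i\,r_i\Big\|_\infty>\frac\delta2 .$$
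Under $(\beta,v)$, let $h=\beta-\beta^0$ and $\omega^2=\mathbb Er_i^2=h^\top\Sigma h+v$. The variables $r_i/\omega$ and $(\Sigma^{-1}x_i)_j$ have bounded sub-Gaussian norms, the latter because $(\Sigma^{-1})_{jj}\le K$. Also, $\mathbb E[\Sigma^{-1}x_ir_i]=h$. Bernstein's inequality and a union bound give the first claim.

If $\omega^2\ge4v_0$, acceptance requires $\sum_i r_i^2\le N\omega^2/2$, which has probability at most $2e^{-\gamma N}$. If $\omega^2<4v_0$, then $\|h\|_2\le R$. A point outside $\mathcal U_\delta$ then has $|h_j|>\delta$ for some $j$, and Bernstein's inequality for that coordinate gives the second claim. ∎

Call a pattern a *refinement* of $\mathcal S^0$ if its zero set lies in $S_0$ and each of its nonzero blocks lies in one of $S_0,\dots,S_k$. Every point of $\mathcal U_\delta$ has such a pattern when $\delta<\Delta/2$. In each $S_l$ with $l\ge1$, choose one largest block by a fixed rule and call it *leading*. All other nonzero blocks, including those inside $S_0$, are *extra*. The only refinement without extra blocks is $\mathcal S^0$ itself. Define
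$$\eta_j=\min(\delta,j^{-1/2}),\qquad t(\delta)=\bar k(\bar k+\Lambda_p)\delta .$$

**Lemma 3.** *For every $a>0$ there are $\kappa_a\in(0,1]$ and $C$ such that, for $0<\delta\le\kappa_a/\bar k$,*
$$\sum_{\mathcal S\text{ refinement}}W(\mathcal S)\prod_{B\text{ extra}}a\eta_{|B|}\ \le\ W(\mathcal S^0)\exp\Big\{C\Big(t(\delta)+\sqrt{t(\delta)}\Big)\Big\}.$$

*Proof.* For fixed $z$, the sum of the integrands in (5) factorizes over $S_0,\dots,S_k$. Let $F_l(z)$ be the factor for $S_l$, divided by the corresponding factor for $\mathcal S^0$. The left side of the lemma is then $W(\mathcal S^0)\,\mathbb E\prod_{l=0}^kF_l(Z)$, where $Z$ has law proportional to $z^k\Phi_{p_0}(\zeta z)\nu_p(dz)$. Put $\chi=a\sum_{j\geq1}q_j\eta_j$.

Let $l\ge1$ and $N=p_l$. If $S_l$ has $r$ extra blocks, of sizes $j_1,\dots,j_r$, its leading block has size $N'=N-\sum_ij_i\ge N/(r+1)$. Hence $q_{N'}/q_N\le C(r+1)^2$. Counting the partitions by multinomial coefficients gives
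$$F_l(z)\le1+\sum_{r\ge1}\frac1{r!}\sum_{\substack{j_1,\dots,j_r\ge1\\ N'\ge N/(r+1)}}\frac{q_{N'}}{q_N}\prod_{i=1}^rz\,q_{j_i}a\eta_{j_i}\le1+C\sum_{r\ge1}\frac{(r+1)^2(z\chi)^r}{r!}\le e^{Cz\chi}.\tag{9}$$
Each latent block of $S_0$ is either zero or extra. Therefore
$$F_0(z)=\frac1{\Phi_{p_0}(\zeta z)}\sum_{\text{partitions of }S_0}\ \prod_Bzw_{|B|}\big\{\zeta+(1-\zeta)a\eta_{|B|}\big\}.\tag{10}$$

*Case $\sigma=0$.* Here $Z=c$ and $q_j=1/j$. Since $\eta_j\le\delta^{1/2}j^{-1/4}$, we have $\chi\le C\sqrt\delta$. By (10), $F_0(c)$ is at most the mean of $\prod_B(1+a\eta_{|B|}/\zeta)$ under the Ewens distribution with parameter $\zeta c$. In the Feller coupling, after removal of at most one block, the numbers of blocks of sizes $j=1,2,\dots$ are bounded by independent Poisson variables with means $\zeta c/j$ (Arratia et al., 1992). It follows that $F_0(c)\le(1+a\delta/\zeta)e^{c\chi}$. Together with (9), this gives $\prod_lF_l(c)\le e^{C\bar k\sqrt\delta}\le e^{C\sqrt{t(\delta)}}$.

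*Case $\sigma>0$.* Now $\chi\le C\delta$. We first show that, for every $N$,
$$\frac d{dz}\log\Phi_N(z)\le\frac1\sigma+\frac1{(1-\sigma)z}.\tag{11}$$
The exponential formula gives $\sum_N\Phi_N(z)u^N/N!=\exp[(z/\sigma)\{1-(1-u)^\sigma\}]$. Let $g_\sigma$ be the positive stable density with Laplace transform $e^{-u^\sigma}$, and let $\lambda=(z/\sigma)^{1/\sigma}$. Comparing coefficients yields
$$e^{-z/\sigma}\Phi_N(z)=\int_0^\infty x^Ne^{-x}\lambda^{-1}g_\sigma(x/\lambda)\,dx .$$
By the representation of Kanter (1975), there is a positive function $D$ such that
$$g_\sigma(x)=\frac{\sigma}{\pi(1-\sigma)}\,x^{-1/(1-\sigma)}\int_0^\pi D(u)\exp\{-D(u)x^{-\sigma/(1-\sigma)}\}\,du .$$
Thus $x^{1/(1-\sigma)}g_\sigma(x)$ is nondecreasing. Consequently $z^{-1/(1-\sigma)}e^{-z/\sigma}\Phi_N(z)$ is nonincreasing, which is (11).

By (10) and (11), $F_0(z)\le\Phi_{p_0}((\zeta+a\delta)z)/\Phi_{p_0}(\zeta z)\le e^{C\delta(1+z)}$. Hence $\prod_lF_l(z)\le e^{C\bar k\delta(1+z)}$.

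By (4), (8) and (11), the logarithmic derivative of the density of $Z$ at $z\ge z_1$ is at most
$$\frac{k+(1-\sigma)^{-1}+\Lambda_p/\sigma}z-\frac{1-\zeta}\sigma .$$
This is at most $-(1-\zeta)/(2\sigma)$ for $z\ge z_2=C(\bar k+\Lambda_p)$. So $Z$ is stochastically bounded by $z_2$ plus an exponential variable of rate $(1-\zeta)/(2\sigma)$. When $\bar k\delta$ is small enough, this implies $\mathbb Ee^{C\bar k\delta(1+Z)}\le e^{C't(\delta)}$. ∎

The last lemma is an instance of the invariance properties of right Haar priors; see Berger et al. (1998). For $g\in\mathbb R^p$ define
$$J(g)=\int_0^\infty\!\!\int_{\mathbb R^k}L(A\theta+\sqrt v\,g,\,v)\,d\theta\,\frac{dv}v .$$

**Lemma 4.** *Let $k=o(n)$. With probability tending to one, $XA$ has full column rank. On this event, draw $(\theta,v)$ from $\Pi^\flat$ given the data, and put $\xi=(y-XA\theta)/\sqrt v$. Under the joint law of the data and the draw, $\xi\mid X\sim N(0,I_n)$, $v\to v_0$ in probability, and $\|A\theta-\beta^0\|_2=O_P\big((\bar k/n)^{1/2}\big)$. Moreover,*
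$$\frac{J(g)}{J(0)}=\int e^{\xi^\top Xg-\|Xg\|^2/2}\,d\Pi^\flat,\qquad\mathbb E\Big[\frac{J(g)}{J(0)}\,\Big|\,X\Big]=1.\tag{12}$$

*Proof.* An $n\times k$ matrix with independent isotropic sub-Gaussian rows has smallest singular value at least $\sqrt n-C\sqrt k-u$, with probability at least $1-2e^{-\gamma u^2}$ (Vershynin, 2012, Theorem 5.39). Apply this to $XA(A^\top\Sigma A)^{-1/2}$. With probability tending to one,
$$\|XA\theta\|^2\ge\gamma n\|A\theta\|^2\quad\text{for all }\theta.\tag{13}$$

Let $\hat\theta$ be the least squares estimator and $\hat r$ its residual. Under $\Pi^\flat$,
$$\|\hat r\|^2/v\sim\chi^2_{n-k},\qquad\theta\mid v\sim N\big(\hat\theta,v(A^\top X^\top XA)^{-1}\big).$$
So the projection of $\xi$ on the range of $XA$ is standard normal in that space, independently of $(y,v)$. The orthogonal component has squared length $\chi^2_{n-k}$, independently of $y$. Its direction is that of $\hat r$, which is uniform. Hence $\xi$ is standard normal.

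The same description gives $v\to v_0$ and $\|XA(\theta-\theta^0)\|^2=O_P(\bar k)$, and (13) then gives the stated rate. The first identity in (12) follows from the form of the likelihood, and the second from the law of $\xi$. ∎

### 6.2 Proof of Theorem 1 and Corollary 1

A pattern drawn from the posterior is a randomized estimator, which proves the upper bound.

For the lower bound, put
$$a=8(1+R)\|f\|_\infty,\qquad\delta_0=\Delta\min\Big(\frac13,\frac{\kappa_a}{2M+1}\Big),\qquad\delta_n=C_1\sqrt{\bar k\ell/n}.$$
Since $\bar k\Delta\le2M+1$, Lemma 3 applies to every $\delta\le\delta_0$. The constant $C_1$ is chosen in Step 2, and $C_*$ is chosen afterwards. By (7), $\delta_n\le\delta_0$ if $C_*$ is large. By (6), $t(\delta_n)\to0$.

*Step 1: localization by comparison with the oracle.* In this step we average over $\beta^0$. Let $\mathcal O$ be the set of rearrangements of $b$. Given the covariates, let $g_{\beta,v}$ be the density of the first $m$ responses, and put
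$$\bar g=e^{-H}\sum_{\beta\in\mathcal O}g_{\beta,v_0},\qquad g_\Pi=\int g_{\beta,v}\,d\Pi,\qquad\pi_m(\beta)=e^{-H}g_{\beta,v_0}/\bar g .$$
Here $\pi_m$ is the oracle's posterior, and
$$\int L_{1:m}\,d\Pi=\frac{g_\Pi}{\bar g}\,\frac{e^{-H}}{\pi_m(\beta^0)} .$$
Since $\bar g$ is the true marginal density, $\Pr(g_\Pi/\bar g>n)\le1/n$.

At most $k!$ elements of $\mathcal O$ share a pattern. For the optimal estimator $\hat{\mathcal S}(\mathcal D_m)$, it follows that
$$\Pr\Big(\hat{\mathcal S}=\mathcal S^0,\ \pi_m(\beta^0)<\frac1{n\,k!}\Big)=\mathbb E\sum_{\beta\in\mathcal O:\,\mathcal S(\beta)=\hat{\mathcal S}}\pi_m(\beta)\,1\Big\{\pi_m(\beta)<\frac1{n\,k!}\Big\}\le\frac1n .$$
So the event
$$G=\Big\{\int L_{1:m}\,d\Pi\le n^2k!\,e^{-H}\Big\}$$
has probability at least $\alpha_m-2/n$.

Now condition on $\beta^0$ and $\mathcal D_m$, and apply Lemma 2 with radius $\delta_0$ to the last $n-m$ observations. For $C_*$ large, the test accepts with probability tending to one. By Fubini's theorem,
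$$\mathbb E\big[(1-\phi)\,\mathcal E(\mathcal U_{\delta_0}^c)\mid\beta^0,\mathcal D_m\big]\le2e^{-\gamma(n-m)\delta_0^2}\int L_{1:m}\,d\Pi .$$
By Markov's inequality, on $G$ and outside an event of vanishing probability,
$$\mathcal E(\mathcal U_{\delta_0}^c)\le n^3k!\,e^{-H-\gamma(n-m)\delta_0^2}.$$
Divide by the lower bound for $\mathcal E$ in Lemma 1. The factor $e^{-H}$ cancels, and $k!\le p^k$. Hence
$$\Pi(\mathcal U_{\delta_0}^c\mid\mathcal D_n)\le\exp\big\{C(\bar k\ell+\Lambda_p)-\gamma(n-m)\delta_0^2\big\},$$
which tends to zero for $C_*$ large. We conclude that $1_G\,\Pi(\mathcal U_{\delta_0}^c\mid\mathcal D_n)\to0$ in probability.

*Step 2: reduction of the radius.* On $\mathcal U_\delta$, with $\delta\le\delta_0$, the value of an extra block $B$ is within $\min(\delta,R|B|^{-1/2})$ of the true value. This event has $P^*$-probability at most $a\eta_{|B|}$. Lemma 3 therefore gives
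$$\Pi(\mathcal U_\delta)\le W(\mathcal S^0)e^{C(1+t(\delta))}.$$

For each $\delta=2^i\delta_n<\delta_0$, $i\ge0$, apply Lemma 2 to all $n$ observations. Consider the posterior mass of the shell $\mathcal U_{\min(2\delta,\delta_0)}\setminus\mathcal U_\delta$. Its expectation, restricted to the event that the test accepts and Lemma 1(b) holds, is at most
$$\exp\{C\bar k\ell+Ct(\delta)-\gamma n\delta^2\}.$$
Here $t(\delta)=2^it(\delta_n)$ and $n\delta^2=4^iC_1^2\bar k\ell$. For $C_1$ large, these bounds sum to $o(1)$ over $i$, and so do the type I errors. Thus $\Pi(\mathcal U_{\delta_0}\setminus\mathcal U_{\delta_n}\mid\mathcal D_n)\to0$ in probability.

*Step 3: removal of the extra blocks.* We work on the full rank event of Lemma 4 and take $\delta=\delta_n$ in $\eta_j$. Write the prior of $v$ as $\varpi(v)\,dv/v$, and let $\varpi_d$ be the supremum of $\varpi$ on $[4^d,4^{d+1})$. For an inverse gamma prior, $\sum_{d\in\mathbb Z}\varpi_d<\infty$. Put $f_0=\prod_lf(\theta_l^0)$.

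On $\{\mathcal S(\beta)=\mathcal S^0\}\cap\mathcal U_{\delta_n}$, the posterior has a density with respect to $\Pi^\flat$ proportional to
$$\Psi(\theta,v)=1_{\mathcal U_{\delta_n}}(A\theta,v)\,\frac{\varpi(v)}{\varpi(v_0)}\prod_{l=1}^k\frac{f(\theta_l)}{f(\theta^0_l)} .$$
On $\mathcal U_{\delta_n}$ the product is $e^{O(k\delta_n)}=1+o(1)$, so $\Psi$ is bounded. By Lemma 4, $\Psi\to1$ in probability under the joint law of the data and the draw from $\Pi^\flat$. Consequently,
$$\int|\Psi-1|\,d\Pi^\flat=o_P(1),\qquad\mathcal E\big(\{\mathcal S(\beta)=\mathcal S^0\}\cap\mathcal U_{\delta_n}\big)=(1+o_P(1))\,W(\mathcal S^0)f_0\,\varpi(v_0)J(0).\tag{14}$$

Next, take a refinement $\mathcal S$ with extra blocks $B_1,\dots,B_r$, where $r\ge1$. Write $\beta=A\theta+\sum_iu_i1_{B_i}$, with $\theta$ the vector of values of the leading blocks. This change of variables has unit Jacobian. A leading block is at least as large as the other blocks in its $S_l$. Therefore, on $\mathcal U_{\delta_n}$,
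$$\|\theta-\theta^0\|_\infty\le\delta_n,\qquad|u_i|\le2(1+R)\eta_{|B_i|}.$$
For large $n$, the prior density of $(\theta,u)$ on this set is at most $2f_0\|f\|_\infty^r$.

On each slice $4^d\le v<4^{d+1}$, substitute $u_i=\sqrt v\,g_i$. Bound the Jacobian by $2^{(d+1)r}$, and then extend the $(\theta,v)$ integral to the whole space. This gives
$$\mathcal E\big(\{\mathcal S(\beta)=\mathcal S\}\cap\mathcal U_{\delta_n}\big)\le2f_0W(\mathcal S)\sum_d\varpi_d\big(2^{d+1}\|f\|_\infty\big)^r\int_{|g_i|\le2^{1-d}(1+R)\eta_{|B_i|}}J\Big(\sum_ig_i1_{B_i}\Big)\,dg .$$
Divide by $J(0)$ and take expectations given $X$. By (12), the result is at most $Cf_0W(\mathcal S)\prod_ia\eta_{|B_i|}$. By Lemma 3, the sum of these bounds over $\mathcal S\ne\mathcal S^0$ is at most
$$Cf_0W(\mathcal S^0)\Big[\exp\Big\{C\Big(t(\delta_n)+\sqrt{t(\delta_n)}\Big)\Big\}-1\Big]=o\big(f_0W(\mathcal S^0)\big).$$
Markov's inequality and (14) show that $\Pi(\{\mathcal S(\beta)\ne\mathcal S^0\}\cap\mathcal U_{\delta_n}\mid\mathcal D_n)\to0$ in probability.

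By the three steps, on $G$ the posterior gives mass $1-o_P(1)$ to $\{\mathcal S(\beta)=\mathcal S^0\}\cap\mathcal U_{\delta_n}$. Since $\Pr(G)\ge\alpha_m-2/n$, Theorem 1 follows. If $\alpha_m\to1$, the first part of (14) gives Corollary 1. ∎

### 6.3 Proof of Theorem 2

Let $S$ be the largest of $S_0,\dots,S_k$, and let $N=|S|\ge p/\bar k$. For $j\in S$, let $\mathcal S_j$ be the pattern obtained from $\mathcal S^0$ by moving $j$ to a new nonzero singleton block. We first show that
$$W(\mathcal S_j)\ge\gamma\,\Lambda_pW(\mathcal S^0)/N.\tag{15}$$

Since $z_0>0$, all the moments $V_r=\int z^r\,d\nu_p$, $r\ge0$, are finite. The logarithmic derivative of the density (4) is at least
$$\frac{(p-1)z_0^{1/\sigma}}{\sigma z^{1+1/\sigma}}-\frac1\sigma-\frac1{z_0}.$$
This is nonnegative for $z_0<z\le\gamma\Lambda_p$, so $V_1/V_0\ge\gamma\Lambda_p/2$. By the Cauchy–Schwarz inequality, $V_{r+1}/V_r$ is nondecreasing in $r$. Hence, for every polynomial $Q$ with nonnegative coefficients,
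$$\int zQ(z)\,\nu_p(dz)\ge\gamma\Lambda_p\int Q(z)\,\nu_p(dz).\tag{16}$$

If $S\ne S_0$, then (15) follows from (5), (16) and $w_N/w_{N-1}\le N$. If $S=S_0$, inserting one element into a partition shows that $\Phi_N(z)\le(z+N)\Phi_{N-1}(z)$. Together with (5) and (16), this gives
$$W(\mathcal S^0)\le\Big(1+\frac N{\gamma\Lambda_p}\Big)\frac{W(\mathcal S_j)}{1-\zeta}.$$
Since $\Lambda_p\le\sqrt p\le N$ eventually, (15) follows in this case too.

We now average the likelihood over $j$. With $\xi$ as in Lemma 4, put
$$g_n^2=\frac{\log(n\wedge p)}{4Kn},\qquad T_g=\frac1N\sum_{j\in S}\exp\big\{g\,\xi^\top X_j-g^2\|X_j\|^2/2\big\}.$$
If $XA$ is not of full rank, take $\xi$ to be an independent standard normal vector. Then $\mathbb ET_g=1$. Products of two covariates have bounded sub-exponential norms, so for $0\le g\le g_n$ and large $n$,
$$\mathbb ET_g^2=\frac1{N^2}\sum_{j,l\in S}\mathbb Ee^{g^2X_j^\top X_l}\le\frac{e^{Cng^4}}{N^2}\sum_{j,l\in S}e^{ng^2\Sigma_{jl}} .$$
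Here $ng_n^4\to0$ and $ng^2|\Sigma_{jl}|\le\frac14\log p$. The bound on $\lambda_{\max}(\Sigma)$ gives $N^{-2}\sum_{j,l\in S}|\Sigma_{jl}|\le KN^{-1/2}$. Using $e^x\le1+|x|e^{|x|}$, we obtain
$$\mathbb ET_g^2\le(1+o(1))\big(1+Cp^{-1/4}\log p\big).$$
Thus $\mathbb E|T_g-1|\to0$ uniformly in $g\in[0,g_n]$.

Let $F=\{\|\theta-\theta^0\|_\infty\le1,\ v_0/2\le v\le2v_0\}$. By Lemma 4, $\Pi^\flat(F)\to1$ in probability. Since $k$ is bounded,
$$\mathcal E(\mathcal S(\beta)=\mathcal S^0)\le CW(\mathcal S^0)J(0).$$
Under $\mathcal S_j$, write $\beta=A\theta+\sqrt v\,g\,1_{\{j\}}$, and restrict to $(\theta,v)\in F$ and $0\le g\le g_n$. The prior density is bounded below on this set. By (15),
$$\frac{\sum_{j\in S}\mathcal E(\mathcal S(\beta)=\mathcal S_j)}{\mathcal E(\mathcal S(\beta)=\mathcal S^0)}\ge\gamma\Lambda_p\int_0^{g_n}\!\!\int_FT_g\,d\Pi^\flat\,dg=\gamma\Lambda_pg_n(1+o_P(1)).$$
This proves the displayed bound of the theorem.

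If $p\le n^{(1+\sigma)/\sigma}$, then $\log(n\wedge p)\ge\gamma\log p$. Otherwise $\Lambda_p\ge n$. The two consequences follow. ∎

### 6.4 Proof of Theorem 3

Since $\Delta$ is fixed, $k$ is bounded. Also, $H\ge s\log(p/s)$ and $\log(p/s)\ge\gamma$, so $H\to\infty$ and $\log p\le C\log(p/s)\log s$. With $d_0=s/(\log s)^3$, it follows that
$$d_0\log p\le Cn^*/\log s=o(n^*).\tag{17}$$

(i) We use the information density argument of Verdú and Han (1994). Put $\omega^2=v_0+KM^2s$, so that $\mathbb Ey_i^2\le\omega^2$. Let $\iota$ be the log-likelihood ratio of the true law of $y$ given $X$ and $\beta^0$ against $N(0,\omega^2I_n)$. Then
$$\iota\le\frac n2\log\frac{\omega^2}{v_0}+\frac{\|y\|^2}{2\omega^2}=\frac n2\log s+O_P(n).$$
So $\iota\le(1-\epsilon/2)H$ with probability tending to one. On that event, change the law of $y$ to $N(0,\omega^2I_n)$, which does not depend on $\beta^0$. At most $k!$ of the $e^H$ arrangements have the estimated pattern. Therefore
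$$\alpha_n\le o(1)+k!\,e^{-H}e^{(1-\epsilon/2)H}\to0 .$$

(ii) and (iii). We first show that $\alpha_m\to1$ if $m\ge(1+\epsilon/2)n^*$. Let the oracle minimize the residual sum of squares over $\mathcal O$. An arrangement $\beta^0+h$ fits at least as well as $\beta^0$ with probability at most $\varrho(h)^m$, where
$$\varrho(h)=\mathbb E\exp\{-(x_1^\top h)^2/(8v_0)\}.$$
If $h$ has $d\ge1$ nonzero entries, then $\|h\|_2\ge\Delta\sqrt d$. By (A4),
$$\varrho(h)\le\sum_{j\ge0}e^{-j^2/(8v_0)}\Pr(|x_1^\top h|\le j+1)\le Cd^{-1/2}.$$
By (A1) and the Paley–Zygmund inequality, $(x_1^\top h)^2\ge\Delta^2/(2K)$ with probability bounded away from zero. Hence also $\varrho(h)\le e^{-\gamma}$.

Split the union bound at $d=d_0$. The error probability is at most
$$e^H\big(Cd_0^{-1/2}\big)^m+\exp\{Cd_0\log p-\gamma m\}.$$
The first term tends to zero because $\log d_0\sim\log s$, and the second by (17).

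Now take $m=\lceil n(1+\epsilon/2)/(1+\epsilon)\rceil$, so that $\alpha_m\to1$ and $n-m\ge\gamma n$ eventually. Conditions (6) and (7) both hold if $\Lambda_p^2\log(np)=o(n)$. When $\sigma\tau=0$, this follows from (17), which proves (ii).

When $\sigma\tau>0$, it follows from $\Lambda_p^2\log p=o(n)$. Indeed, $\log(np)\le3\log p$ if $n\le p^2$, and $\Lambda_p^2\le p\le\sqrt n$ otherwise. Theorem 1 now gives sufficiency in (iii), and Theorem 2 gives necessity. ∎

### 6.5 Proof of Proposition 1

Under the outer prior, $\beta_j=I_j\beta_j'$, where the $I_j$ are i.i.d. Bernoulli$(1-\zeta)$ and $\beta'$ is an independent sample from $Q^*$. Consider the event on which:

* $I_j=1$ for all $j\notin S_0$;
* the partition of $\beta'$ is $\{S_0,\dots,S_k\}$;
* the values of $\beta'$ are within $1/(np)$ of $0,\theta_1^0,\dots,\theta_k^0$, respectively;
* $|v/v_0-1|\le1/(2n)$.

This event is contained in $\mathcal N$. By Lemma 1(a), its prior probability is at least
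$$(1-\zeta)^s\exp\{-H-C(\bar k\ell+\Lambda_p)\}=e^{-o(p)},$$
because $H\le\log\binom ps+s\log\bar k=o(p)$ and $\Lambda_p\le\sqrt p$. The likelihood bound in Lemma 1(b) then gives $\mathcal E\ge e^{-o(p)}$ with probability tending to one.

Under the prior, the number of nonzero coefficients is Binomial$(p,1-\zeta)$. Let $F$ be the event that it differs from $(1-\zeta)p$ by more than $\epsilon p$. By Hoeffding's inequality, $\mathbb E\,\mathcal E(F)=\Pi(F)\le2e^{-2\epsilon^2p}$. Markov's inequality completes the proof. ∎

### 6.6 Proof of Proposition 2

Let $S$ be the true support. Fix $j\in S$, and put $T=S\setminus\{j\}$ and $\Omega_v=vI_n+\vartheta X_TX_T^\top$. The smallest singular value of $X_T^\top$ is at least $\sqrt{s-1}-\sqrt n-u$ with probability at least $1-2e^{-u^2/2}$ (Vershynin, 2012, Corollary 5.35). So, with probability tending to one, $\Omega_v\succeq(v+\gamma s)I_n$ for all $v$.

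Let $\mu_v(T)$ be the marginal density of $y$ given $v$ and the support $T$. For $l\notin T$,
$$\frac{\mu_v(T\cup\{l\})}{\mu_v(T)}=\big(1+\vartheta X_l^\top\Omega_v^{-1}X_l\big)^{-1/2}\exp\Big\{\frac{\vartheta(X_l^\top\Omega_v^{-1}y)^2}{2(1+\vartheta X_l^\top\Omega_v^{-1}X_l)}\Big\}.$$
With probability tending to one, at least half of the indices $l\notin S$ satisfy $\|X_l\|^2\le2n$. For these indices the ratio is at least $\gamma$, uniformly in $v$.

For $l=j$, the ratio is at most $e^{\vartheta U^2/2}$, where $U=\sup_v|X_j^\top\Omega_v^{-1}y|$. Write $y=\beta_j^0X_j+y'$, so that $(X_T,y')$ is independent of $X_j$. Since $\Omega_v^{-1}=\int_v^\infty\Omega_u^{-2}\,du$,
$$U\le\frac{M\|X_j\|^2}{\gamma s}+\int_0^\infty|X_j^\top\Omega_u^{-2}y'|\,du .$$
Given $(X_T,y')$, the integral has mean at most $\|y'\|/(\gamma s)$. Since $\|y'\|^2=O_P(ns)$ and $n\le s$, we have $U=O_P(1)$.

The supports $T\cup\{l\}$ all have the same prior probability as $S$. If that probability is zero, there is nothing to prove. Otherwise, integration over $v$ shows that the posterior odds against $S$ are at least $\gamma(p-s)e^{-\vartheta U^2/2}$, with probability tending to one. This diverges in probability. ∎
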